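# The Price of a Countable Prior in Risk-Aware Bayesian Control of a Scalar Gaussian System

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Convergence of Bayesian risk-aware model predictive control (MPC) has been studied by replacing a continuous parameter space with countably many candidates. We determine the cost of this replacement for a scalar system with an unknown additive offset, Gaussian noise and exact Bayesian updates. Let $T(N)$ be the prior mass outside the $N$ heaviest candidates. For every countable prior and almost every true parameter, each endpoint of the credible interval differs from its continuous counterpart by a total squared amount of order at least $\min\{\log(1/T(n^{1/4})),n^{1/4}\}$ over $n$ steps. This bound always diverges, and it passes to the control inputs in a quadratic example. A family of dyadic grids, with tails ranging from polynomial to arbitrarily heavy, attains this order in expectation. On these grids, for almost every parameter, the credible interval also collapses onto a wrong candidate infinitely often.**

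## I. Introduction

Bayesian risk-aware MPC [1], which builds on Bayesian risk optimization [2], plans against the worst parameter in a posterior credible interval. It stops learning when that interval is short. The convergence analysis of Li, Lin, Zhou and Zhang [1] assumes a countable parameter space containing the true parameter. They motivate this by the fact that a countable set can approximate a continuum arbitrarily well.

In this paper, we ask how closely a countable prior can reproduce the credible interval of a continuous one when the true parameter is a typical point of the continuum. For smooth positive prior densities in a regular model, changing the prior moves a posterior quantile by $O(1/k)$ after $k$ observations [3]. The squared changes therefore have a finite sum. For a scalar Gaussian offset, we prove that the sum is infinite for every countable prior, at almost every parameter. We bound its growth from below by the tail of the prior weights, wherever the candidates are placed, and show that dyadic grids attain the bound.

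The cost of discretization under logarithmic loss is a classical subject [4], [5]. Closer to our question, singularity of two process laws can be read from the sum of their predictive Hellinger distances [6]. González and Nicolau [7] relate the logarithmic density of a measure to multiplicative square functions, whose analogue here is the accumulated distortion of the posterior mean. Orponen [8] detects singularity through local Wasserstein distances. These results do not bound the error of one prescribed quantile from below, since a posterior can have that quantile exactly right while being far from Gaussian. Yet the controller may use only that quantile. Our main step shows that a single quantile, observed along a single trajectory, already controls the decay of the Bayesian evidence. We know of no earlier bound of this kind.

Finally, we examine the stopping rule of [1]. On our dyadic grids, at almost every parameter, its final error does not tend to zero with its tolerance.

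## II. Problem Formulation

Consider the scalar system

$$x_{k+1}=g(x_k,u_k)+\theta^*+w_k, \tag{1}$$

where $g$ is known, $\theta^*\in\Theta=[0,1]$ is unknown, and the $w_k$ are independent standard Gaussian variables. This is a favorable case for learning, because every input is equally informative.

Let the prior $\pi_0$ be carried by candidates $a_1,a_2,\dots\in\Theta$, listed in order of nonincreasing mass. Let $\hat\theta_k$ be the mean of the first $k$ residuals $x_{i+1}-g(x_i,u_i)$. Under any controller, the posterior is

$$\pi_k(a)\propto\pi_0(a)\,e^{-k(a-\hat\theta_k)^2/2}.$$

As in the analysis of [1], we use the exact posterior. The credible interval $\mathcal C_k^\gamma$, $0<\gamma<1$, has the $(1\pm\gamma)/2$ quantiles of $\pi_k$ as endpoints.

Fix $\beta\in(0,1)$. Write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and put

$$z=\Phi^{-1}(\beta),\qquad q_k=\inf\{b:\pi_k((-\infty,b])\ge\beta\}.$$

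The flat continuous prior gives the quantile $\hat\theta_k+z/\sqrt k$. Define the normalized and accumulated distortions

$$\delta_k=\sqrt k\,(q_k-\hat\theta_k)-z,\qquad D_n=\sum_{k=1}^n\Big(q_k-\hat\theta_k-\frac z{\sqrt k}\Big)^2=\sum_{k=1}^n\frac{\delta_k^2}{k}.$$

We compare $D_n$ with

$$\Lambda(n)=\min\Big\{\log\frac1{T(n^{1/4})},\ n^{1/4}\Big\},\qquad T(N)=\sum_{i>N}\pi_0(a_i).$$

For every countable prior, $\Lambda$ is nondecreasing and tends to infinity.

**Remark.** The uniform prior on $\Theta$ gives the posterior $N(\hat\theta_k,1/k)$ truncated to $\Theta$. For $0<\theta^*<1$, its $\beta$-quantile $\bar q_k$ differs from $\hat\theta_k+z/\sqrt k$ by an exponentially small amount, with probability 1. Either continuous prior can therefore serve as the reference.

Throughout, $c$ and $C$ are positive constants that depend only on $\beta$ and may change between lines.

## III. Posterior Quantiles and Bayesian Evidence

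We first work at one time, in units where the standard error is one. Let $\mu$ be any compactly supported probability measure on $\mathbb R$, and let $\varphi_\rho$ be the $N(0,\rho^2)$ density. Define

$$m_\rho(x)=\int\varphi_\rho(y-x)\,\mu(dy),\qquad m=m_1,\qquad \nu_x(dy)=\frac{\varphi(y-x)\,\mu(dy)}{m(x)}.$$

Thus $m(x)$ is the evidence and $\nu_x$ is the posterior when the estimate equals $x$. Let $q(x)$ be the $\beta$-quantile of $\nu_x$, and let $\delta(x)=q(x)-x-z$. The measure $\nu_{x'}$ is obtained by reweighting $\nu_x$ with $e^{(x'-x)y}$, so $q$ is nondecreasing.

With the probability density $\omega(y)=(1+|y|)^{-3}$, set

$$B(x)=\int\omega(y)\min\{1,\delta(x+y)^2\}\,dy,\qquad Q(x)=-\log\int e^{-9(y-x)^2}\nu_x(dy).$$

Let $\eta=1/20$, $\rho\in[1/3,1/2]$ and $\xi\sim N(0,1-\rho^2)$. We measure how much the evidence can fall when the standard error shrinks to $\rho$ by

$$\Gamma(x)=\log\mathbb E\Big[\Big(\frac{m_\rho(x+\xi)}{m(x)}\Big)^{-\eta}\Big].$$

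The inequality

$$\varphi_\rho(y-\xi)\ge(2\pi)^{-1/2}e^{-9\xi^2-9y^2} \tag{2}$$

shows that the ratio is at least $e^{-9\xi^2-Q(x)}$. Since $9\eta<1/2$ and $Q\ge0$,

$$\Gamma(x)\le C+Q(x). \tag{3}$$

### A. Small Distortion

The next lemma requires no smoothness or doubling property of $\mu$. Its third step uses the division of Fourier transforms familiar from Wiener's Tauberian theorem [9].

**Lemma III.1.** *There is $B_*>0$, depending only on $\beta$, such that $B(x)\le B_*$ implies $\Gamma(x)\le CB(x)$.*

*Proof.* Translate so that the point in question is $0$. Put $A=\sqrt{B(0)}$, which is positive because $\mu$ has compact support, and put $R=A^{-1/4}$. We take $A$ small throughout. By the Cauchy–Schwarz inequality,

$$\int_{-r}^r\min\{1,|\delta(x)|\}\,dx\le A(1+r)^3. \tag{4}$$

*Step 1: The nearby posteriors are tight.* Since $q$ is nondecreasing, $|\delta(x)|\ge1$ forces $\int_{x-1}^{x+1}\min\{1,|\delta|\}\ge1/2$. At $r=2R+5$, the right side of (4) is $O(A^{1/4})$. Hence $|\delta|<1$ on $[-2R-4,2R+4]$.

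For $x$ in this interval and $s=\pm1$,

$$\frac{m(x+s)}{m(x)}=\int e^{s(y-x)-1/2}\nu_x(dy)\ge\min\{\beta,1-\beta\}\,e^{-|z|-2},$$

as is seen by integrating over one side of $q(x)$, including $q(x)$ itself. Applying this at $x\pm1$ gives $m(x\pm1)\le Cm(x)$ for $|x|\le2R+3$. That is,

$$\int e^{|y-x|}\nu_x(dy)\le C,\qquad |x|\le2R+3. \tag{5}$$

*Step 2: One smoothing of $\mu$ is nearly constant.* Define

$$L(y)=\min\{(1-\beta)\Phi(y),\ \beta(1-\Phi(y))\},\qquad W(x)=\int L(y-x)\,\mu(dy).$$

We have $0<L\le C\varphi$. Together with (5), this gives $cm\le W\le Cm$ on $[-2R,2R]$. Also $L'(y)=\varphi(y)(\mathbf 1_{y\le z}-\beta)$ for $y\ne z$. So $W$ is Lipschitz and, almost everywhere,

$$W'(x)=-m(x)e(x),\qquad e(x)=\nu_x((-\infty,x+z])-\beta.$$

For $|x|\le2R$, let $x^\circ=\sup\{x':q(x')\le x+z\}$, which lies in $[x-1,x+1]$. The function $x'\mapsto\nu_{x'}((-\infty,x+z])$ is continuous, so it equals $\beta$ at $x^\circ$. Its derivative is the covariance of $y$ with an indicator, which is bounded on $[x-1,x+1]$ by (5). Therefore $|e(x)|\le C|x-x^\circ|$.

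If $x'$ lies strictly between $x$ and $x^\circ$, then $x$ lies between $x'$ and $x'+\delta(x')$. Fubini's theorem gives

$$\int_{-r}^r|e(x)|\,dx\le C\int_{-r-1}^{r+1}|\delta(x')|\,dx',\qquad r\le2R.$$

Integrating $(\log W)'$ and using (4), we obtain

$$\Big|\frac{W(x)}{W(0)}-1\Big|\le CA(1+|x|)^3,\qquad |x|\le2R.$$

The right side is $O(A^{1/4})$. In particular, $m$ is comparable to $W(0)$ on this interval.

Let a tilde denote quantities formed from the restriction of $\mu$ to $[-2R,2R]$, without renormalization. For $|x|\le R$ and $y>2R$, we have $\varphi(y-x)\le e^{-R^2/2}\varphi(y-2R)$, and symmetrically for $y<-2R$. Hence

$$0\le m(x)-\tilde m(x)\le Ce^{-R^2/2}W(0)\le CA^2W(0),\qquad |x|\le R. \tag{6}$$

The same bound holds for $W-\tilde W$. The function $\tilde m$ attains its maximum in $[-2R,2R]$, so $\tilde W\le CW(0)$ everywhere. Since $AR^4=1$, it follows that

$$\Big|\frac{\tilde W(x)}{W(0)}-1\Big|\le CA(1+|x|)^4,\qquad x\in\mathbb R. \tag{7}$$

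*Step 3: Deconvolution.* The Fourier transform of $L'$ is $e^{-t^2/2}[\Phi(z+it)-\Phi(z)]$. Thus

$$\hat L(t)=\int e^{-ity}L(y)\,dy=\frac{\varphi(z)e^{-t^2/2}}{t}\int_0^te^{s^2/2-izs}\,ds,\qquad \hat L(0)=\varphi(z).$$

This function has no real zero. For $z=0$ that is clear. For $z\ne0$ and $t>0$, integration by parts gives

$$-iz\int_0^te^{s^2/2-izs}\,ds=e^{t^2/2-izt}-1-\int_0^tse^{s^2/2}e^{-izs}\,ds.$$

The last integral has modulus strictly less than $e^{t^2/2}-1$, so the right side is nonzero. Negative $t$ follows by conjugation.

Moreover, $|\hat L(t)|\sim\varphi(z)/t^2$ as $|t|\to\infty$, and every derivative of $\hat L$ is bounded. Hence $e^{-r^2t^2/2}/\hat L(t)$ is the Fourier transform of a Schwartz function $h_r$, with seminorms bounded uniformly for $r\in[1/5,1]$. We have $\varphi_r=h_r*L$ and $\int h_r=1/\varphi(z)$. By (7),

$$\tilde m_r(x)=\int h_r(y)\tilde W(x+y)\,dy=\frac{W(0)}{\varphi(z)}\Big[1+O\big(A(1+|x|)^4\big)\Big]. \tag{8}$$

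*Step 4: The first-order term cancels.* Let $Z=\tilde m_\rho(\xi)/\tilde m(0)$, so that $\mathbb EZ=1$. By (8) and (2),

$$|Z-1|\le CA(1+|\xi|)^4,\qquad Z\ge e^{-9\xi^2}\frac{\tilde m_{1/5}(0)}{5\tilde m(0)}\ge ce^{-9\xi^2}.$$

For every $t>0$,

$$t^{-\eta}\le1-\eta(t-1)+C(t-1)^2(1+t^{-\eta}).$$

Taking expectations gives $\mathbb EZ^{-\eta}\le1+CA^2$. Finally, (6) gives $m_\rho(\xi)/m(0)\ge(1-CA^2)Z$. Therefore $\Gamma(0)\le CA^2$. □

### B. Large Distortion

A large value of $Q(x)$ means that the posterior has very little mass near $x$. The quantile can still be near $x$, but only if the masses on the two sides balance almost exactly. This happens for few values of $x$.

**Lemma III.2.** *There is $C_1$, depending only on $\beta$, such that every interval $I$ of length one satisfies*

$$\int_I\exp\Big(\frac{Q(x)-C_1\delta(x)^2}{2}\Big)dx\le C.$$

*Proof.* Put $C_0=9(|z|+2)^2$. For an integer $r\ge1$ and for $K\ge0$, let

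$$S=\{x\in I:|\delta(x)|\le r,\ Q(x)\ge C_0r^2+K\}.$$

Let $I'$ be the closed interval of points within $r+|z|$ of $I$. For $x\in S$, we have $q(x)\in I'$ and $\nu_x(I')\le e^{-K}$. The masses to the left and right of $I'$ are therefore within $e^{-K}$ of $\beta$ and $1-\beta$, respectively.

Take $x<x'$ in $S$. For large $K$, the logarithm of the ratio of right mass to left mass changes by at most $Ce^{-K}$ between $x$ and $x'$. Exponential reweighting increases it by at least $(x'-x)|I'|\ge x'-x$. Hence $S$ has diameter at most $Ce^{-K}$, a bound that is trivial for the remaining $K$.

Integrating over $K$ gives

$$\int_{I\cap\{|\delta|\le r\}}e^{Q(x)/2}\,dx\le Ce^{C_0r^2/2}.$$

Take $C_1=2C_0$ and sum over the sets $\{r-1\le|\delta|<r\}$. □

## IV. Discretization Analysis

### A. Distortion of the Credible Interval

Let $P_\theta$ be the law of the residuals under parameter $\theta$, and consider the $\sigma$-finite measure $P=\int_{\mathbb R}P_\theta\,d\theta$. Under $P$, the variable $\hat\theta_1$ is distributed according to Lebesgue measure. Given $\hat\theta_1$, the increments $\hat\theta_{k+1}-\hat\theta_k$ are independent and $N(0,\frac1k-\frac1{k+1})$.

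In this subsection, probabilities and expectations refer to this random walk with $\hat\theta_1$ fixed. By Fubini's theorem, a statement that holds almost surely for every starting point holds $P_{\theta^*}$-almost surely for almost every $\theta^*$. We write "a.s." for "$P$-almost everywhere". The symbol $O(1)$ denotes a term bounded in time by a finite random variable.

Apply Section III to the image of $\pi_0$ under $a\mapsto\sqrt k\,a$, at $x=\sqrt k\,\hat\theta_k$. This gives $\delta_k$ as before, and defines $B_k$ and $Q_k$. The evidence

$$M_k=\sum_i\pi_0(a_i)\,\varphi_{1/\sqrt k}(a_i-\hat\theta_k)$$

is a positive martingale. We first show that it must decay.

**Lemma IV.1.** *A.s., $\log(1/M_k)\ge\Lambda(k)/9$ for all large $k$.*

*Proof.* By the Borel–Cantelli lemma, almost every $\theta^*$ satisfies $\min_{i\le N}|\theta^*-a_i|\ge N^{-3/2}$ for all large $N$. Also $\hat\theta_k-\theta^*=o(k^{-3/8})$ a.s. Thus the terms with $i\le k^{1/4}$ eventually contribute at most $\sqrt k\,e^{-k^{1/4}/8}$ to $M_k$.

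Let $N_l$ be the least integer with $T(N_l)\le4^{-l}$. The terms with $i>N_l$ form a nonnegative martingale with initial value at most $4^{-l}$. By the maximal inequality, it ever exceeds $2^{-l}$ with probability at most $2^{-l}$. This therefore happens for only finitely many $l$. Consequently, for all large $N$, the terms with $i>N$ contribute at most $2\sqrt{T(N)}$ at all times.

Eventually, then, $M_k\le\sqrt k\,e^{-k^{1/4}/8}+2\sqrt{T(k^{1/4})}$, which gives the claim. □

Fix $s\in[1,4)$ and let $k_j=\lfloor s4^j\rfloor$ for $j\ge0$. Then $4\le k_{j+1}/k_j\le7$. A subscript $(j)$ means time $k_j$, and $\mathcal F_j$ denotes the history up to that time.

The quantity $B_{(j)}$ averages over values of the estimate that were not observed. The next lemma compares it with the observed distortion, using Gordin's martingale corrector [10] and a change of time.

**Lemma IV.2.** *A.s., $\sum_{j\le J}B_{(j)}\le2\sum_{j\le J}\delta_{(j)}^2+O(1)$.*

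*Proof.* Let $Y_j=\min\{1,\delta_{(j)}^2\}$. Given $\mathcal F_i$ with $i<j$, the point $\sqrt{k_j}\,\hat\theta_{k_j}$ is Gaussian with variance at least $4^{j-i}-1$. A shift by $y$ changes its law by at most $C|y|2^{i-j}$ in total variation. Since $\int|y|\omega(y)\,dy<\infty$,

$$\big|\mathbb E[B_{(j)}-Y_j\mid\mathcal F_i]\big|\le C2^{i-j}.$$

It follows that

$$S_i=\sum_{j\le i}(B_{(j)}-Y_j)+\sum_{j>i}\mathbb E[B_{(j)}-Y_j\mid\mathcal F_i]$$

is a martingale, and that its second sum is bounded by $C$ in absolute value.

Let $U_i=\sum_{j\le i}(B_{(j)}+Y_j)$ and $\tau_l=\inf\{i:U_i\ge l\}$. The martingale stopped at $\tau_l$ is bounded. Hence $S_{\tau_l}$ is defined even when $\tau_l=\infty$, and is a martingale in $l$. Its increments are uniformly bounded, because $U$ grows by at most $3$ between $\tau_l$ and $\tau_{l+1}$.

The strong law for martingales gives $S_{\tau_l}=o(l)$. If $U_J\to\infty$, then $\sum_{j\le J}(B_{(j)}-Y_j)=o(U_J)$, which implies the claim. If $U_J$ is bounded, the claim is immediate. □

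We can now prove the main result.

**Theorem IV.3.** *For each $\beta\in(0,1)$ there is $c_\beta>0$ with the following property. For system (1), every countable prior and Lebesgue-almost every $\theta^*\in\Theta$,*

$$\liminf_{n\to\infty}\frac{D_n}{\Lambda(n)}\ge c_\beta$$

*with probability 1, under any controller. In particular, $D_n\to\infty$.*

*Proof.* Let

$$\Gamma_j=\log\mathbb E\big[(M_{(j+1)}/M_{(j)})^{-\eta}\mid\mathcal F_j\big].$$

This is the quantity $\Gamma$ of Section III with $\rho=\sqrt{k_j/k_{j+1}}$. The process $(M_{(J)}/M_{(0)})^{-\eta}\exp(-\sum_{j<J}\Gamma_j)$ is a nonnegative martingale, so it is a.s. bounded. Thus

$$\eta\log(1/M_{(J+1)})\le\sum_{j\le J}\Gamma_j+O(1). \tag{9}$$

By Lemma III.1 and (3),

$$\Gamma_j\le CB_{(j)}+C_1\delta_{(j)}^2+V_j,\qquad V_j=(Q_{(j)}-C_1\delta_{(j)}^2)_+\mathbf 1\{B_{(j)}>B_*\}. \tag{10}$$

We next bound the sum of the $V_j$. Given $\mathcal F_{j-1}$, the point $\sqrt{k_j}\,\hat\theta_{k_j}$ has a Gaussian density $p$ with variance in $[3,6]$. Partition the line into unit intervals $I$, and let $3I$ be the concentric interval of length three. Then $\sup_Ip\le C\int_{3I}p$. If $I$ meets $\{B>B_*\}$, the form of $\omega$ gives $B>B_*/27$ throughout $3I$. Summing Lemma III.2 over these intervals yields

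$$\mathbb E[e^{V_j/2}-1\mid\mathcal F_{j-1}]\le C\Pr(B_{(j)}>B_*/27\mid\mathcal F_{j-1})\le Cb_j,$$

where $b_j=\mathbb E[B_{(j)}\mid\mathcal F_{j-1}]$.

Therefore $\exp\sum_{1\le j\le J}(V_j/2-Cb_j)$ is a nonnegative supermartingale. So is $\exp\sum_{1\le j\le J}(b_j/2-B_{(j)})$, because $e^{-t}\le1-t/2$ on $[0,1]$. Both are a.s. bounded, and hence

$$\sum_{j\le J}V_j\le C\sum_{j\le J}B_{(j)}+O(1).$$

Combining this with (9), (10) and Lemma IV.2 gives

$$\log(1/M_{(J+1)})\le C\sum_{j\le J}\delta_{(j)}^2+O(1).$$

Choose $J$ with $k_J\le n<k_{J+1}$. By Lemma IV.1 and the monotonicity of $\Lambda$,

$$\liminf_{n\to\infty}\frac1{\Lambda(n)}\sum_{j:\,k_j\le n}\delta_{k_j}^2\ge c. \tag{11}$$

This holds a.s. for each $s$. By Fubini's theorem, it a.s. holds for almost every $s\in[1,4)$. Finally,

$$\int_1^4\sum_{j:\,k_j\le n}\delta_{k_j}^2\,\frac{ds}s=\int_1^{n+1}\delta_{\lfloor v\rfloor}^2\,\frac{dv}v\le D_n.$$

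Fatou's lemma and (11) complete the proof. □

**Remark.** At almost every parameter, no countable prior achieves $|q_k-\bar q_k|=O(k^{-1/2}(\log k)^{-a})$ with $a>1/2$. If $T(N)=O(N^{-\tau})$ for some $\tau>0$, then $\limsup_k\sqrt k\,|q_k-\bar q_k|\ge c\sqrt\tau$. The discretization error is then, infinitely often, at least of the order of the statistical error.

### B. Distortion of the Control Policy

Take $g(x,u)=u$ and the one-step cost

$$J(u,\theta)=u^2+\mathbb E(u+\theta+w+1)^2.$$

This is a quadratic tracking cost of the kind used in the simulation of [1], with target $-1$. For known $\theta$, the optimal input is $-(\theta+1)/2$, and the optimal cost increases on $\Theta$.

The policy of [1] applies the optimal input for the parameter in $\mathcal C_k^\gamma$ with the largest optimal cost. It therefore uses $u_k=-(q_k+1)/2$, where $\beta=(1+\gamma)/2$. Let $\bar u_k=-(\bar q_k+1)/2$ be the input obtained from the uniform prior. Let $\mathcal R_k(u)$ be the maximum of $J(u,\theta)$ over the credible interval of that prior.

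**Corollary IV.4.** *In this example, for every countable prior and almost every $\theta^*$, with probability 1 and for all large $n$,*

$$\sum_{k\le n}\big[\mathcal R_k(u_k)-\mathcal R_k(\bar u_k)\big]\ge2\sum_{k\le n}(u_k-\bar u_k)^2\ge c\Lambda(n).$$

*Proof.* Since $\bar u_k+\theta+1\ge0$ on $\Theta$, we have $\mathcal R_k(\bar u_k)=J(\bar u_k,\bar q_k)$. Also,

$$\mathcal R_k(u_k)\ge J(u_k,\bar q_k)=J(\bar u_k,\bar q_k)+2(u_k-\bar u_k)^2.$$

The second inequality follows from Theorem IV.3 and the remark in Section II. □

### C. Tightness of the Bound

Let $G_j=\{(i+\frac12)2^{-j}:0\le i<2^j\}$ for $j\ge0$. These sets are disjoint, and their union is dense in $\Theta$.

**Assumption IV.1.** *The numbers $\lambda_j\in(0,1/2]$ satisfy $\lambda_j/2\le\lambda_{j+1}\le\lambda_j$ and $\sum_j\lambda_j=\infty$. With $t_j=\prod_{i<j}(1-\lambda_i)$ and $p_j=\lambda_jt_j$, the prior gives mass $p_j2^{-j}$ to each point of $G_j$.*

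Here $T(2^j-1)=t_j$. Since $\lambda_j$ is nonincreasing, $\Lambda(n)$ is comparable to $\sum_{j\le\log_4n}\lambda_j$ for large $n$. Constant $\lambda_j$ gives order $\log n$, and $\lambda_j=1/(j+2)$ gives order $\log\log n$. Arbitrarily slow growth is obtained by alternating long runs of halving with constant runs.

**Theorem IV.5.** *Under Assumption IV.1, with $\theta^*$ uniform on $\Theta$,*

$$c\Lambda(n)\le\mathbb ED_n\le C\Lambda(n)$$

*for all large $n$. Moreover, $0<\liminf_nD_n/\Lambda(n)<\infty$ with probability 1.*

*Proof.* By Theorem IV.3 and Fatou's lemma, it suffices to prove the upper bound on $\mathbb ED_n$.

Let $4^j\le k<4^{j+1}$, $\sigma=k^{-1/2}$ and $x=\hat\theta_k$. Let $\kappa$ be the $N(x,\sigma^2)$ mass outside $\Theta$, and let $d=\operatorname{dist}(x,\Theta)/\sigma$. Put

$$H=\sum_{i<j}H_i,\qquad H_i=A_{ij}\,e^{-\operatorname{dist}(x,G_i)^2/(8\sigma^2)},\qquad A_{ij}=2^{j-i}p_i/t_j.$$

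The levels $i<j$ have spacing at least $\sigma$. They contribute at most $Ct_jH$ to each of $(\varphi_\sigma*\pi_0)(x)$ and $(\varphi_{2\sigma}*\pi_0)(x)$.

The distribution function of the remaining levels differs from $t_j$ times the uniform one by at most $p_j2^{-j}$. Integration by parts gives, uniformly in $b$,

$$\int_{y\le b}\varphi_\sigma(y-x)\,\pi_0(dy)=t_j\Big[\Phi\Big(\frac{b-x}\sigma\Big)+O(\lambda_j+\kappa+H)\Big].$$

Hence $|\delta_k|\le C(\lambda_j+\kappa+H)$ whenever this sum is below a small constant.

In all cases, the levels $i\ge j$ give mass $t_j2^{-j}$ to each dyadic subinterval of $\Theta$ of length $2^{-j}$. Thus

$$(\varphi_\sigma*\pi_0)(x)\ge ct_je^{-d^2},\qquad(\varphi_{2\sigma}*\pi_0)(x)\le Ct_j(1+H).$$

For $|y|\ge r\sigma$, we have $\varphi_\sigma(y)\le2e^{-3r^2/8}\varphi_{2\sigma}(y)$. The posterior mass farther than $r\sigma$ from $x$ is therefore at most $C(1+H)e^{d^2-3r^2/8}$. This gives $|\delta_k|\le C(1+d+\sqrt{\log(1+H)})$. Combining the two bounds,

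$$|\delta_k|\le C\Big(\lambda_j+\kappa+d+\sum_{i<j}\log(1+H_i)\Big). \tag{12}$$

The density of $x$ is at most $e^{-d^2/2}$, so $\mathbb E(\kappa+d)^2\le C2^{-j}$. Using $\log(1+t)\le C\min\{t,t^{1/8}\}$ and integrating around each of the $2^i$ points of $G_i$, we also get

$$\mathbb E\log^2(1+H_i)\le C2^{i-j}\min\{A_{ij}^2,A_{ij}^{1/4}\}.$$

Put $\ell_{ij}=j-i-\log_2(1/\lambda_i)$. Since $t_i/t_j\le(1-\lambda_i)^{-(j-i)}$, we have $A_{ij}\le C2^{\ell_{ij}+(\ell_{ij})_+}$. Consequently,

$$\mathbb E\log^2(1+H_i)\le C\lambda_i2^{-|\ell_{ij}|/2}.$$

The sequence $i+\log_2(1/\lambda_i)$ increases by at least one at each step. Hence the matrix $(2^{-|\ell_{ij}|/4})$ has bounded row and column sums. Applying the Minkowski and Cauchy–Schwarz inequalities to (12) gives

$$\mathbb E\delta_k^2\le C\Big(\lambda_j^2+2^{-j}+\sum_{i<j}\lambda_i2^{-|\ell_{ij}|/4}\Big).$$

Dividing by $k$ and summing yields $\mathbb ED_n\le C(1+\sum_{j\le\log_4n}\lambda_j)$. □

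## V. Stopping Rule and Discussion

Heavy tails make the accumulated distortion of the dyadic grids grow very slowly. They do not, however, make the length of the credible interval a reliable reason to stop.

**Theorem V.1.** *Under Assumption IV.1, for almost every $\theta^*$, with probability 1,*

$$\limsup_{k\to\infty}\max_a\pi_k(a)=1.$$

*Hence, for every $\gamma\in(0,1)$, the interval $\mathcal C_k^\gamma$ is infinitely often a single point different from $\theta^*$.*

*Proof.* Take $\theta^*$ uniform on $\Theta$, and let $\alpha_j$ be the nearest point of $G_j$. Fix integers $K>10$ and $l\ge2$. Put

$$l_j=l+\lceil\log_2(1/\lambda_j)\rceil,\qquad r_j=2^{-j-l_j},\qquad E_j=\{|\theta^*-\alpha_j|<r_j\}.$$

The event $E_j$ is independent of $\alpha_j$, and $\sum_j\Pr(E_j)=\sum_j2^{1-l_j}=\infty$.

Let $\zeta_i$ indicate that the $i$th and $(i+1)$st binary digits of $\theta^*$ differ. These are independent fair bits. Up to a null set,

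$$E_j=\{\zeta_{j+1}=1,\ \zeta_{j+2}=\dots=\zeta_{j+l_j-1}=0\}.$$

Any two of these events are therefore disjoint or independent.

Let $F_j$ be the event that $\operatorname{dist}(\alpha_j,G_i)\ge2^{-(i+j)/2}/K$ for every $i<j$. Counting grid points gives

$$\Pr(F_j^c)\le\frac4K\sum_{i<j}2^{(i-j)/2}\le\frac{10}K.$$

The Kochen–Stone lemma [11] states that events $E'_j$ with $\sum_j\Pr(E'_j)=\infty$ occur infinitely often with probability at least

$$\limsup_{n\to\infty}\frac{\big(\sum_{j\le n}\Pr(E'_j)\big)^2}{\sum_{i,j\le n}\Pr(E'_i\cap E'_j)}.$$

Thus $E_j\cap F_j$ occurs infinitely often with probability at least $(1-10/K)^2$.

Fix such a $\theta^*$, and consider the corresponding integer times $k=r_j^{-2}$. At each of them, $|\hat\theta_k-\theta^*|\le r_j$ has probability $2\Phi(1)-1$. It therefore occurs infinitely often with positive probability, and with probability 1 by the Hewitt–Savage zero-one law.

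At such a time, the unnormalized posterior weight of $\alpha_j$ is at least $e^{-2}p_j2^{-j}$. Any other candidate $a$ has weight at most $e^2\pi_0(a)e^{-(a-\alpha_j)^2/(4r_j^2)}$. Comparison with an integral shows that the other candidates of levels $i\ge j$ have total weight at most

$$Ct_jr_j\le C2^{-l}p_j2^{-j}.$$

For $i<j$ we have $p_i\le4^{j-i}p_j$. On $F_j$, these levels have total weight at most

$$Cp_j2^{-j}\sum_{v\ge1}8^v\exp\Big(-\frac{4^l2^v}{4K^2}\Big).$$

Given $\varepsilon>0$ and $K$, a sufficiently large $l$ therefore ensures $\pi_k(\alpha_j)\ge1-\varepsilon$. Letting $K\to\infty$ and then $\varepsilon\to0$ proves the first claim.

If $\pi_k(a)>(1+\gamma)/2$, both endpoints of $\mathcal C_k^\gamma$ equal $a$. Almost every $\theta^*$ is not a candidate, which proves the second claim. □

Algorithm 1 of [1] stops once the interval has length at most a tolerance $\epsilon$. With exact updates on these grids, the length first reaches zero at a finite random time. For every sufficiently small $\epsilon$, the algorithm stops at that same time with the same wrong point. Under the uniform prior, by contrast, the final error tends to zero with $\epsilon$.

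These results are compatible with consistency when $\theta^*$ has positive prior mass. In that case the argument of [1] bounds the expected total predictive relative entropy by $\log(1/\pi_0(\theta^*))$. Theorem IV.3 limits what can be carried over to the continuum, since any general approximation theorem must cover system (1). Additional excitation cannot help in this system, because the posterior does not depend on the inputs.

Our bounds compare a countable prior with a continuous one, and are not regret bounds against a controller that knows $\theta^*$. Theorem IV.3 covers every countable prior, while tightness and collapse are proved for the grids of Assumption IV.1. We have not determined the best constant $c_\beta$ or treated vector parameters.

## References

[1] Y. Li, Y. Lin, E. Zhou, and F. Zhang. Risk-aware model predictive control enabled by Bayesian learning. In *American Control Conference*, 2022.

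[2] D. Wu, H. Zhu, and E. Zhou. A Bayesian risk approach to data-driven stochastic optimization: Formulations and asymptotics. *SIAM Journal on Optimization*, 28(2):1588–1612, 2018.

[3] R. A. Johnson. Asymptotic expansions associated with posterior distributions. *Annals of Mathematical Statistics*, 41(3):851–864, 1970.

[4] J. Rissanen. Stochastic complexity and modeling. *Annals of Statistics*, 14(3):1080–1100, 1986.

[5] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

[6] Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev. On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik*, 33(2):203–221, 1977.

[7] M. J. González and A. Nicolau. Multiplicative square functions. *Revista Matemática Iberoamericana*, 20:673–736, 2004.

[8] T. Orponen. Absolute continuity and α-numbers on the real line. *Analysis & PDE*, 12(4):969–996, 2019.

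[9] N. Wiener. Tauberian theorems. *Annals of Mathematics*, 33(1):1–100, 1932.

[10] M. I. Gordin. The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR*, 188:739–741, 1969.

[11] S. Kochen and C. Stone. A note on the Borel–Cantelli lemma. *Illinois Journal of Mathematics*, 8(2):248–251, 1964.
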